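# Exact Phase Transitions in Randomly Relabelled Constraint Satisfaction Problems with Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Model RB draws both the scopes and the relations of its constraints at random. This paper asks whether an exact phase transition needs either choice to be random. Take a fixed CSP instance with $n$ variables and domain size $d$, and randomly permute the names of the values, independently for each variable in each constraint. Assume that $d\to\infty$, $\ln n=d^{o(1)}$ and $\ln(k\Delta)\ln(e/\theta)=o(\ln d)$. Here $k$ bounds the arities, $\Delta$ bounds the degrees, and a partial tuple with an allowed completion has at least a fraction $\theta$ of its completions allowed.

We prove that an exact phase transition occurs at $\kappa=1$, where $\kappa$ is the value of an explicit convex program in entropies. Below the transition we determine the logarithm of the number of solutions to within $o(n\ln d)$. The transition can fail if either $o(\cdot)$ in the assumptions is replaced by a small constant factor. For the random scopes of Model RB and prescribed relations with $\ln(1/\theta)=o(\ln n/\ln\ln n)$, common tightness and common fractions of unsupported values, we obtain the critical value in closed form.

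## 1. Introduction

The experiments of Cheeseman, Kanefsky and Taylor (1991) raised the problem of predicting where a family of constraint satisfaction problems (CSPs) stops being satisfiable. Williams and Hogg (1994) and Smith and Dyer (1996) studied the prediction $E(N)=1$, where $N$ is the number of solutions. Gent, MacIntyre, Prosser and Walsh (1996) expressed it through a single parameter, the constrainedness. The prediction can fail. Smith and Dyer observed that its accuracy depends on the constraint graph. Achlioptas et al. (2001) showed that standard models become unsatisfiable because of flawed variables, all of whose values are unsupported.

Xu and Li (2000) proved that the prediction is exact in Model RB. This model has domain size $d=n^\alpha$ and $rn\ln n$ random constraints of arity $k$ and tightness $p$. If $\alpha>1/k$ and $k\ge1/(1-p)$, its transition occurs at $r_{cr}=-\alpha/\ln(1-p)$. Liu, Xu and Zhou (2020) relaxed the conditions to $\alpha>1/(2k-1)$ and $kp\ge-\ln(1-p)$, and showed that the second moment of $N$ gives nothing further. Frieze and Molloy (2006) and Fan, Shen and Xu (2012) treated other growth rates. All these results use random scopes and random relations.

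Suppose instead that an adversary chooses the scopes and the relations, and only the names of the values inside each constraint are random. Is there still an exact phase transition, and where is it?

Special cases of this construction have appeared before. Xu and Zhou (2023) generate instances with random scopes by permuting one relation in which all values play the same role. Dani, Moore and Olson (2012) and Bernshteyn, Dominik, Kaul and Mudrock (2023) study the permuted relation $\ne$. Its transition occurs at degrees of order $d\ln d$, outside the range considered here. For a fixed hypergraph with independently chosen tuples, Atserias, Grohe and Marx (2013) showed that the maximum density decides whether solutions exist. We know of no earlier threshold theorem that allows general scopes and general relations with an unbounded number of variables.

This paper answers the question under two growth conditions, (A) and (B) in Section 3, and shows that both are of the right order. The transition is located by an entropic version $\kappa$ of the constrainedness. It can occur well before $E(N)=1$ holds for any subproblem, even when no value is unsupported. When the scopes are random as in Model RB, and the relations satisfy the assumptions of Theorem 3, the first moment and flawed variables turn out to be the only obstructions.

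For a bounded number of variables joined by many identical constraints, our criterion is essentially the multivariate covering lemma of information theory (El Gamal & Kim, 2011). Similar conditions on subsets occur in the spin glass of Bolthausen and Kistler (2006). Here the number of variables can be as large as $\exp(d^{o(1)})$, and we use no second moment of $N$. We construct a spread distribution on allowed tuples and apply the spread lemma to the values of the variables. The lemma comes from the work of Alweiss et al. (2021), Frankston et al. (2021) and Park and Pham (2024). We also borrow multiplicative weights (Freund & Schapire, 1999), the use of the local lemma to obtain spread (Jain & Pham, 2024), and the replacement of random objects one at a time (McDiarmid, 1980).

## 2. Definitions and Notations

An *instance* $I$ has a set $U$ of $n\ge2$ variables, each with domain $[d]=\{1,\dots,d\}$, and a nonempty list of constraints. A constraint $C$ has a *scope*, also written $C$, of at most $k$ distinct variables, where $k\ge2$. It also has a nonempty *relation* $R_C\subseteq[d]^C$ of allowed tuples. Its *tightness* is $1-|R_C|/d^{|C|}$. Different constraints may have the same scope. The number of constraints containing $v$ is $\deg v$, and $\Delta=\max_v\deg v$.

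A *relabelled instance* $I^*$ is produced as follows.

*Step 1. Choose an instance $I$ in any way.*

*Step 2. For each constraint $C$ and each $v\in C$, draw an independent uniform permutation $\pi_{C,v}$ of $[d]$. An assignment $x$ satisfies $C$ in $I^*$ if $(\pi_{C,v}(x_v))_{v\in C}\in R_C$.*

We call $\pi_{C,v}(a)$ a *label* of the value $a$ of $v$, and $(\pi_{C,v}(a))_{C\ni v}$ its *label vector*. We write $N$ for the number of solutions of $I^*$, and $Pr(Sat)=Pr(N\ge1)$. "With high probability" (w.h.p.) means with probability tending to 1.

**Definition 1.** Fix values for a proper subset of a scope, possibly the empty subset. Their allowed completions form a *section*, and the fraction of completions that are allowed is its *density*. A relation is *$\theta$-thick* if every nonempty section has density at least $\theta$. An instance is $\theta$-thick if all its relations are.

**Definition 2.** A *profile* $\mu$ assigns to each constraint $C$ a probability distribution $\mu_C$ on $R_C$. For $S\subseteq U$ put
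$$D(\mu_C,S)=|C\cap S|\ln d-H(\mu_C|_{C\cap S}),\qquad D_\mu(S)=\sum_C D(\mu_C,S),\tag{1}$$
where $H(\mu_C|_{C\cap S})$ is the Shannon entropy, in nats, of the marginal on $C\cap S$.

By standard properties of entropy, $D_\mu(S)$ is nonnegative, convex in $\mu$ and supermodular in $S$. It measures how unusual the labels of $S$ must be in order to follow $\mu$. Constraints that only partly meet $S$ contribute to it.

**Definition 3.** The *entropic constrainedness* of $I$ is
$$\kappa=\min_\mu\ \max_{S\ne\emptyset}\ \frac{D_\mu(S)}{|S|\ln d}.\tag{2}$$
A profile is *feasible* if $D_\mu(S)\le|S|\ln d$ for all $S$. When $\kappa\le1$, put
$$\sigma=n\ln d-\min\{D_\mu(U):\mu\text{ feasible}\}.$$

The last definition is used in the proofs.

**Definition 4.** A *rule* for $C$ is an ordering $v_1,\dots,v_j$ of its scope together with a distribution $\mu_C$ on $R_C$. For $Y\sim\mu_C$, write
$$f_{C,v_i}(y)=d\cdot Pr(Y_i=y_i\mid Y_1=y_1,\dots,Y_{i-1}=y_{i-1}),$$
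and set this to 1 if the condition has probability zero. The *cost* to $v$ is $h_{C,v}=E\ln f_{C,v}(Y)$. The rule is *bounded* if $f_{C,v}\le1/\theta$ for all $v\in C$. A *plan* gives a rule to every constraint, and is bounded if all its rules are. Its *load* at $v$ is $\ell_v=\sum_{C\ni v}h_{C,v}$.

We have $h_{C,v_i}=\ln d-H(Y_i\mid Y_1,\dots,Y_{i-1})\ge0$, and so
$$h_{C,v_1}+\dots+h_{C,v_i}=D(\mu_C,\{v_1,\dots,v_i\}).\tag{3}$$
Conditioning does not increase entropy, so the chain rule also gives $D(\mu_C,S)\le\sum_{v\in C\cap S}h_{C,v}$. Hence every plan, with its profile $\mu$, satisfies
$$D_\mu(S)\le\sum_{v\in S}\ell_v,\qquad \kappa\ln d\le\max_v\ell_v.\tag{4}$$

## 3. Main Results

Consider a sequence of $\theta$-thick instances with $d\to\infty$. The parameters $n,k,\Delta,\theta$ may vary along it. The two growth conditions are
$$\text{(A)}\quad\ln n=d^{o(1)},\qquad\qquad\text{(B)}\quad\ln(k\Delta)\,\ln(e/\theta)=o(\ln d).$$

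**Theorem 1.** *Every instance satisfies $Pr(Sat)\le d^{1-\kappa}$. If (A) and (B) hold and $0<\varepsilon<1$ is a constant, then*
$$\lim Pr(Sat)=1\quad\text{when }\kappa\le1-\varepsilon,$$
$$\lim Pr(Sat)=0\quad\text{when }\kappa\ge1+\varepsilon.$$

**Theorem 2.** *If (A) and (B) hold and $\kappa\le1-\varepsilon$ for a constant $0<\varepsilon<1$, then $(\ln N-\sigma)/(n\ln d)\to0$ in probability.*

**Theorem 3.** *Fix $k\ge2$, $\alpha>0$, $r>0$, $0<p<1$ and $s_1,\dots,s_k\in(0,1]$. Let $d=n^\alpha$ and $t=rn\ln n$, rounded to integers. For each $n$ prescribe $t$ relations in $[d]^k$ such that, uniformly over these relations,*

- *the tightness tends to $p$;*
- *the fraction of values that occur in position $i$ of some allowed tuple tends to $s_i$;*
- *the relation is $\theta$-thick, where $\ln(1/\theta)=o(\ln n/\ln\ln n)$.*

*Give each relation an independent, uniformly random, ordered scope of $k$ distinct variables, and relabel. Put*
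$$r_{cr}=-\frac{\alpha}{\ln(1-p)},\qquad r_{fl}=\sup_{\lambda>0}\frac{\alpha\lambda-1}{\sum_{i=1}^k(s_i^{-\lambda}-1)},$$
*with $r_{fl}=\infty$ if every $s_i=1$. Then*
$$\lim_{n\to\infty}Pr(Sat)=1\quad\text{when }r<\min\{r_{cr},r_{fl}\},$$
$$\lim_{n\to\infty}Pr(Sat)=0\quad\text{when }r>\min\{r_{cr},r_{fl}\}.$$

**Theorem 4.** *Fix $0<\delta<1$. In each of the following two cases there is a sequence of binary instances with $d\to\infty$, $\kappa\le1-\delta/6$ and $Pr(Sat)\to0$.*

1. *Condition (B) holds and $\ln n\le d^\delta$.*
2. *Condition (A) holds and $\ln(k\Delta)\ln(e/\theta)\le\delta\ln d$.*

## 4. Proof of Theorem 1 and Theorem 2

We begin with unsatisfiability.

**Lemma 1.** *Let $M\ge1$ and $P=Pr(N\ge M)>0$. There is a profile $\mu$ with*
$$D_\mu(S)\le|S|\ln d+\ln\frac1P\ \text{ for all }S,\qquad D_\mu(U)\le n\ln d-\ln M+\ln\frac1P.$$

*Proof.* Condition on $N\ge M$ and let $X$ be a uniformly random solution. Put $Y_{C,v}=\pi_{C,v}(X_v)$, and let $\mu_C$ be the law of $(Y_{C,v})_{v\in C}$. Let $Y^S$ list the $Y_{C,v}$ with $v\in S$. It has $L=\sum_{v\in S}\deg v$ entries.

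Before conditioning, a fixed assignment to $S$ has any given list of labels with probability $d^{-L}$. By the union bound, each value of $Y^S$ has conditional probability at most $d^{|S|-L}/P$. Hence
$$\sum_CH(\mu_C|_{C\cap S})\ge H(Y^S)\ge(L-|S|)\ln d+\ln P.$$
This is the first inequality. When $S=U$, the bound on the probability improves by the factor $1/M$, because a given solution is selected with probability at most $1/M$. This gives the second. ∎

Taking $M=1$ gives $\kappa\ln d\le\ln d-\ln Pr(Sat)$. Thus $Pr(Sat)\le d^{1-\kappa}$, and the second limit in Theorem 1 follows.

For the other direction we first divide the cost of the constraints among the variables. For $z\in\mathbb R^U$, write $z(S)=\sum_{v\in S}z_v$. Call $z$ a *budget* if some profile $\mu$ satisfies
$$D_\mu(S)\le z(S)\quad\text{for all }S\subseteq U.\tag{5}$$
Budgets are nonnegative, and the constant vector $\kappa\ln d$ is a budget.

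**Lemma 2.** *Let $I$ be $\theta$-thick and let $z$ be a budget. For any weights $w_v>0$ there is a bounded plan with $\sum_vw_v\ell_v\le\sum_vw_vz_v$.*

*Proof.* Order every scope by decreasing weight. First use the profile $\mu$ from (5). The set $S_s=\{v:w_v>s\}$ meets each scope in an initial segment, so (3) gives
$$\sum_vw_v\ell_v=\int_0^\infty D_\mu(S_s)\,ds\le\int_0^\infty z(S_s)\,ds=\sum_vw_vz_v.$$
It remains to replace each rule by a bounded rule of no greater weighted cost.

Fix $C$, with weights $w_1\ge\dots\ge w_j$. Let $\varphi_j$ be the indicator function of $R_C$, and define backwards
$$\varphi_{i-1}(y_1,\dots,y_{i-1})=\Big(\frac1d\sum_{y_i}\varphi_i(y_1,\dots,y_i)^{1/w_i}\Big)^{w_i}.$$
Then $0\le\varphi_i\le1$, and $\varphi_i$ is positive exactly on the prefixes of allowed tuples. Put $g_i=(\varphi_i/\varphi_{i-1})^{1/w_i}$ where $\varphi_{i-1}>0$, and $g_i=1$ elsewhere. The numbers $g_i/d$ are the conditional probabilities of a distribution on $R_C$, so they define a rule.

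On $R_C$ we have $\sum_iw_i\ln g_i=-\ln\varphi_0$. The new rule therefore has weighted cost $-\ln\varphi_0$. By nonnegativity of relative entropy, the old rule has weighted cost
$$\sum_iw_iE_{\mu_C}\ln f_{C,v_i}\ge\sum_iw_iE_{\mu_C}\ln g_i=-\ln\varphi_0.$$

Finally, $\varphi_i^{1/w_i}\ge\varphi_i^{1/w_{i+1}}$ for $1\le i<j$. Backward induction shows that $\varphi_{i-1}^{1/w_i}$ is at least the density of the section at $y_1,\dots,y_{i-1}$. When positive, it is therefore at least $\theta$. Hence $g_i\le1/\theta$. ∎

**Lemma 3.** *Let $I$ be $\theta$-thick and let $z$ be a budget. There are finitely many bounded plans whose average load at each $v$ is at most $z_v+2$.*

*Proof.* Put $B=\max\{\Delta\ln(e/\theta),\max_vz_v\}$ and $T=\lceil B^2\ln n\rceil$. Start with all weights equal to 1. Repeat $T$ times: take the plan from Lemma 2, and multiply each $w_v$ by $\exp((\ell_v-z_v)/B^2)$.

We have $|\ell_v-z_v|\le B$, and $e^x\le1+x+x^2$ for $|x|\le1$. So each round multiplies $\sum_vw_v$ by at most $1+B^{-2}$. At the end, $w_v\le ne^{T/B^2}$ for every $v$. Taking logarithms, the average of $\ell_v-z_v$ is at most $1+B^2(\ln n)/T\le2$. ∎

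We use two published results.

**Local lemma** (Haeupler, Saha & Srinivasan, 2011). *Consider finitely many bad events determined by independent random variables. Call two events adjacent if they depend on a common random variable. Let $0<x<1$. Suppose that each bad event is adjacent to at most $J$ others and has probability at most $x(1-x)^J$. Then with positive probability no bad event occurs. If an event $A$ is adjacent to at most $J'$ bad events, then*
$$Pr(A\mid\text{no bad event})\le(1-x)^{-J'}Pr(A).$$

**Spread lemma** (Bell, 2023, Theorem 3). *Let $Z$ be a random $n$-element subset of a finite set $\Omega$, with $Pr(T\subseteq Z)\le q^{|T|}$ for all $T\subseteq\Omega$. Let $0<\eta<1$. Keep each element of $\Omega$ independently with probability at least $48q\log_2(n/\eta)$. With probability at least $1-\eta$, the kept set contains a possible value of $Z$.*

Bell assumes only that the family of possible values is not $q$-small. This follows from our hypothesis by the union bound.

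**Lemma 4.** *Assume (A) and (B), and fix $0<\gamma<1/2$. Let $z$ be a budget with $z_v\le(1-2\gamma)\ln d$ for all $v$. Put $b_v=\lceil e^{z_v}d^\gamma\rceil$. Then w.h.p. $I^*$ has a solution in the box $\prod_v[b_v]$.*

*Proof.* We take $d$ large throughout. The proof has four stages.

**Stage 1: drawing allowed tuples.** Independently for each constraint $C$, choose one of the plans of Lemma 3 uniformly, take its rule for $C$, and draw $Y_C\in R_C$ from that rule. Put
$$W_v=\prod_{C\ni v}f_{C,v}(Y_C),\qquad K_v=e^{z_v}d^{\gamma/2},\qquad\tau=\frac{\gamma}{8\ln(e/\theta)}.$$
For $0\le x\le1/\theta$,
$$x^{1+\tau}-1-(1+\tau)(x-1)\le\tau(1+\tau)\theta^{-\tau}(x\ln x-x+1).\tag{6}$$
Indeed, both sides and their first derivatives vanish at $x=1$, and the second derivatives satisfy the inequality. Also $(1+\tau)\theta^{-\tau}\le e^{\gamma/8}\le1+\gamma/4$.

Given the rule and the coordinates preceding $v$, the function $f_{C,v}$ averages to 1 over the $d$ choices of coordinate $v$. The conditional expectation of $f_{C,v}(Y_C)^\tau$ is the average of $f_{C,v}^{1+\tau}$ over these choices. So (6) gives
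$$E\big(f_{C,v}(Y_C)^\tau\mid\text{rule}\big)\le1+\tau(1+\gamma/4)h_{C,v}.$$
By independence and Lemma 3,
$$E(W_v^\tau)\le e^{\tau(1+\gamma/4)(z_v+2)}\le e^{\tau(z_v+(\gamma/4)\ln d+3)}.$$
Condition (B) says that $\tau\ln d/\ln(k\Delta)\to\infty$. The Markov inequality now yields
$$Pr(W_v>K_v)\le e^{-\tau((\gamma/4)\ln d-3)}\le\frac1{e(k\Delta+1)}.\tag{7}$$

**Stage 2: obtaining spread.** Let $Y^v=(Y_{C,v})_{C\ni v}$. Fix $S\subseteq U$ and vectors $a^v\in[d]^{\deg v}$ for $v\in S$. Let $A$ be the event that $Y^v=a^v$ and $W_v\le K_v$ for all $v\in S$. Given the rules, an outcome $y=(y_C)$ has probability $\prod_C\prod_{v\in C}(f_{C,v}(y_C)/d)$. Therefore
$$Pr(A\mid\text{rules})\le\Big(\prod_{v\in S}\frac{K_v}{d^{\deg v}}\Big)\sum_{y:\,y^v=a^v\ (v\in S)}\ \prod_C\prod_{v\in C\setminus S}\frac{f_{C,v}(y_C)}d,$$
where each $y_C$ ranges over $[d]^C$. The sum factors over the constraints. Each factor equals 1, as one sees by summing the free coordinates in the reverse of the rule's order.

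Apply the local lemma to the bad events $\{W_v>K_v\}$, with $J=k\Delta$ and $x=1/(k\Delta+1)$. Its hypothesis follows from (7). The event $A$ is adjacent to at most $k\Delta|S|$ bad events. Writing $Pr'$ for probability conditioned on no bad event, we get
$$Pr'(Y^v=a^v\text{ for all }v\in S)\le\prod_{v\in S}\frac{eK_v}{d^{\deg v}}.\tag{8}$$

**Stage 3: independent label vectors.** Call a family of vectors $y^v\in[d]^{\deg v}$, one for each variable, *compatible* if it gives every constraint an allowed tuple. The family $(Y^v)$ is always compatible. We prove the following.

> (∗) If each $v$ receives at least $b_v/4$ independent uniform vectors, then w.h.p. a compatible family can be selected from them.

Let $m_v=\lceil K_vd^{\Delta-\deg v}\rceil$ and $\Omega_v=[d]^{\deg v}\times[m_v]$. Then $K_vd^\Delta\le|\Omega_v|\le2K_vd^\Delta$. Let $\Omega$ be the disjoint union of the $\Omega_v$. Draw $(Y^v)$ from $Pr'$, and append to each $Y^v$ an independent uniform element of $[m_v]$. By (8), the resulting $n$-element subset of $\Omega$ satisfies the hypothesis of the spread lemma with $q=ed^{-\Delta}$.

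From each $\Omega_v$ draw a Poisson number of independent uniform elements, with mean $\nu_v=|\Omega_v|d^{\gamma/4-\Delta}$. The elements of $\Omega$ then appear independently, each with probability
$$1-\exp(-d^{\gamma/4-\Delta})\ge\tfrac12d^{\gamma/4-\Delta}\ge48q\log_2(nd),$$
where the last step uses (A). So with probability at least $1-1/d$, the drawn elements contain a compatible family once the appended coordinates are dropped.

Moreover, $d^{\gamma/2}\le\nu_v\le2e^{z_v}d^{3\gamma/4}\le b_v/8$. The probability that some $v$ uses more than $b_v/4$ draws is therefore at most $n\exp(-d^{\gamma/2}/3)=o(1)$. This proves (∗).

**Stage 4: permutations.** Consider only assignments in the box. In the *independent model*, each label $\pi_{C,v}(a)$ with $a\in[b_v]$ is drawn independently. It is void with probability $1/(2\Delta)$, and otherwise uniform in $[d]$. A tuple containing a void label is not allowed.

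Each value has no void label with probability at least $1/2$. By the Chernoff bound, every $v$ has at least $b_v/4$ such values, except with probability at most $n\exp(-d^\gamma/16)=o(1)$. Their label vectors are independent and uniform. By (∗), the independent model has a solution w.h.p.

Now replace the independent maps $\pi_{C,v}$ by uniform permutations, one at a time. We show that no replacement lowers the probability that the box contains a solution. Fix $(C,v)$ and condition on all the other maps. For $a\in[b_v]$, let $G_a$ be the set of $y\in[d]$ such that setting $\pi_{C,v}(a)=y$ gives a solution in the box with $x_v=a$. This set depends only on the other maps. A solution exists exactly when $\pi_{C,v}(a)\in G_a$ for some $a$.

Each $G_a$ is a union of sections of $R_C$ in which only $v$ is free. So it is empty or has at least $\theta d$ elements. By (B), $\Delta/\theta=d^{o(1)}$, and hence $b_v\le2d^{1-\gamma}\le\theta d/(2\Delta)$. Expose a uniform permutation at $a=1,\dots,b_v$ in turn. If $G_a\ne\emptyset$, the conditional probability of hitting $G_a$ is at least
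$$\frac{|G_a|-b_v}{d}\ge\Big(1-\frac1{2\Delta}\Big)\frac{|G_a|}{d}.$$
The right side is the probability of a hit for the independent map. The permutation is therefore no more likely to miss all the $G_a$. After the last replacement we have $I^*$ restricted to the box. ∎

If $\kappa\le1-\varepsilon$, apply Lemma 4 with $z_v=\kappa\ln d$ and $\gamma=\varepsilon/2$. This completes the proof of Theorem 1.

For Theorem 2, let $\mu^\circ$ attain $\kappa\le1-\varepsilon$, and fix $0<\beta<1/2$.

**Upper bound.** Suppose that $Pr(\ln N\ge\sigma+2\beta n\ln d)\ge\beta'$ along a subsequence, for a constant $\beta'>0$. Take $\mu$ from Lemma 1, and put $\mu'=(1-\beta)\mu+\beta\mu^\circ$. By convexity, for large $d$ and $S\ne\emptyset$,
$$D_{\mu'}(S)\le(1-\beta\varepsilon)|S|\ln d+\ln(1/\beta')\le|S|\ln d,$$
$$D_{\mu'}(U)\le D_\mu(U)+\beta n\ln d<n\ln d-\sigma.$$
This contradicts the definition of $\sigma$.

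**Lower bound.** Let $\mu$ attain $\sigma$, and again put $\mu'=(1-\beta)\mu+\beta\mu^\circ$. The constant vector $(1-\beta\varepsilon)\ln d$ satisfies (5) for $\mu'$. Among the vectors below it that satisfy (5) for $\mu'$, choose $z$ with $z(U)$ least. Every variable then lies in a set for which (5) is an equality. By supermodularity, these sets are closed under unions. Hence
$$z(U)=D_{\mu'}(U)\le n\ln d-\sigma+\beta n\ln d.$$

Apply Lemma 4 with $\gamma=\beta\varepsilon/2$. The law of $I^*$ is invariant under permuting the values of any variable. So all boxes with side lengths $b_v$ contain a solution with the same probability $1-o(1)$. There are
$$\prod_v\lfloor d/b_v\rfloor\ge\prod_v\tfrac14d^{1-\gamma}e^{-z_v}$$
pairwise disjoint such boxes. By the Markov inequality, w.h.p. at least half of them contain a solution. Thus w.h.p.
$$\ln N\ge\sigma-(\beta+\gamma+o(1))\,n\ln d.$$
Since $\beta$ is arbitrary, Theorem 2 follows.

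## 5. Proof of Theorem 3 and Theorem 4

For Theorem 3 we estimate $\kappa$ for the instance with random scopes. By the Chernoff bound, $\Delta=O(\ln n)$ w.h.p., so (A) and (B) hold. Also, w.h.p. no two variables lie together in three constraints, since the expected number of such configurations is $O(n^2t^3n^{-6})=o(1)$.

Let $a_i=\ln(1/s_i)$, and let $t_i(v)$ count the constraints with $v$ in position $i$. Put
$$m=r\ln n\cdot\ln\frac1{1-p},\qquad F_v=\sum_ia_it_i(v),\qquad F=\max_vF_v.$$

**Lemma 5.** *For each constant $0<\delta<1$, w.h.p.*
$$\max\{m,F\}-o(\ln n)\le\kappa\ln d\le\max\{(1+\delta)m,F\}+o(\ln n).$$

*Proof.* Entropy is at most the logarithm of the size of the support. So every profile has $D_\mu(U)/n\ge m-o(\ln n)$ and $D_\mu(\{v\})\ge F_v-o(\ln n)$. This gives the lower bound.

For the upper bound, start with the plan that orders each scope by position and uses the uniform distribution on each relation. The costs within one constraint sum to $-\ln(1-p)+o(1)$, so they are bounded by a constant. Each expected load is $(1+o(1))m$. Call a variable *heavy* if its load exceeds $(1+\delta)m$.

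We claim that, for a suitable constant $j$, w.h.p. every variable $v$ lies in at most $2j$ constraints containing a heavy variable other than $v$. Suppose this fails. Since two variables share at most two constraints, there are distinct constraints $C_1,\dots,C_j$ and distinct heavy variables $u_1,\dots,u_j\ne v$ with $v,u_i\in C_i$.

Fix these objects and condition on the scopes of $C_1,\dots,C_j$. The total cost to $u_1,\dots,u_j$ from the other constraints is a sum of independent, nonnegative, bounded terms. Its mean is at most $(1+o(1))jm$. If all the $u_i$ are heavy, it exceeds $(1+\delta)jm-O(j)$. By the Chernoff bound this has probability at most $n^{-cj}$, where $c>0$ does not depend on $j$. The union bound gives
$$n\Big(tn\cdot\frac{k(k-1)}{n(n-1)}\Big)^jn^{-cj}=n^{1-cj+o(1)},$$
which proves the claim for $j>1/c$.

Now change the rule of each constraint that contains a heavy variable. Select one such variable and put it first. Choose its coordinate uniformly among the values that occur in its position $i$, and choose the other coordinates uniformly from the resulting section. The cost to the selected variable is $a_i+o(1)$. The total cost to the others is at most $\ln(1/\theta)$.

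A variable that is not heavy lies in at most $2j$ changed constraints. Its new load is at most $(1+\delta)m+2j\ln(1/\theta)$. A heavy variable $v$ is selected in all but at most $2j$ of its constraints. Its new load is at most $F_v+2j\ln(1/\theta)+o(\ln n)$. Now apply (4). ∎

**Lemma 6.** *If $r<r_{fl}$, then w.h.p. $F\le(\alpha-\varepsilon)\ln n$ for some constant $\varepsilon>0$. If $r>r_{fl}$, then w.h.p. $F\ge(\alpha+\varepsilon)\ln n$ for some constant $\varepsilon>0$.*

*Proof.* If every $s_i=1$, then $F=0$. Otherwise put $\psi(\lambda)=\sum_i(e^{\lambda a_i}-1)$.

**Case 1:** $r<r_{fl}$. Choose $\lambda>0$ with $r\psi(\lambda)<\alpha\lambda-1$. Since $E(e^{\lambda F_v})=(1+\psi(\lambda)/n)^t$, we have
$$Pr\big(F>(\alpha-\varepsilon)\ln n\big)\le n^{1+r\psi(\lambda)-\lambda(\alpha-\varepsilon)+o(1)}.$$
This tends to 0 for small $\varepsilon$.

**Case 2:** $r>r_{fl}$. The function $G(\lambda)=r(\lambda\psi'(\lambda)-\psi(\lambda))$ increases continuously and strictly from 0 to $\infty$. At the point where $G(\lambda)=1$,
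$$r\lambda\psi'(\lambda)=1+r\psi(\lambda)>\alpha\lambda.$$
Decrease $\lambda$ slightly, so that $G(\lambda)<1$ and still $r\psi'(\lambda)>\alpha$.

Let $X$ count the variables with $t_i(v)=\lceil re^{\lambda a_i}\ln n\rceil$ for all $i$. Each has $F_v\ge r\psi'(\lambda)\ln n$. The multinomial formula and Stirling's formula give $E(X)=n^{1-G(\lambda)+o(1)}$.

Let $X_C$ be the value of $X$ after the scope of $C$ is redrawn. Then $(X-X_C)_+\le Z_C\le2k$, where $Z_C$ is the number of variables counted by $X$ that lie in the old or the new scope. Counted variables have degree $O(\ln n)$, and $kt/n=O(\ln n)$. Hence $\sum_CE(Z_C)=O(\ln n)E(X)$. The Efron–Stein inequality gives
$$\operatorname{Var}(X)\le\sum_CE\big((X-X_C)_+^2\big)=O(\ln n)E(X).$$
By the Chebyshev inequality, $X>0$ w.h.p. ∎

Since $m=(r/r_{cr})\alpha\ln n$, Lemmas 5 and 6 show that w.h.p. $\kappa$ is bounded away from 1. It lies below 1 if $r<\min\{r_{cr},r_{fl}\}$ and above 1 if $r>\min\{r_{cr},r_{fl}\}$. Theorem 1 holds for every sequence of instances satisfying (A) and (B), so it can be applied conditionally on the scopes. This proves Theorem 3.

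For Theorem 4, let $d$ be even and put $\varepsilon=\delta/6$.

**Case 1.** Take $\lfloor\exp(d^\delta)/2\rfloor$ disjoint pairs of variables. Put $j=\lceil(1-\delta/2)\log_2d\rceil$ constraints on each pair, all with relation $[d/2]\times[d/2]$. Then $\theta=1/4$ and $\Delta=j$, so (B) holds. The uniform profile gives $\kappa\le1-\delta/2+o(1)$.

Fix one variable in a pair. With probability at least $1/2$, its first $j-1$ constraints leave it at most $4d^{\delta/2}$ values. The last constraint excludes these in turn, each with conditional probability at least $1/4$. So the pair is unsatisfiable with probability at least $\frac12\,4^{-4d^{\delta/2}}$. The pairs are independent, and hence $Pr(Sat)\to0$.

**Case 2.** Take any $\theta\le1/2$ such that $\theta d$ is an integer and $\ln(1/\theta)=o(\ln d/\ln\ln d)$. The relation
$$Q_\theta=\{(a,b):a\le d/2\ \text{ or }\ b\le\theta d\}\tag{9}$$
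is $\theta$-thick. Put
$$j=\Big\lfloor\frac{2(1-\varepsilon)\ln d}{\ln(1/\theta)}\Big\rfloor,\qquad L=\lceil4e^{5\varepsilon^2j}\ln d\rceil.$$
Join a centre $u$, in the first position, to each of $L$ leaves by $j$ copies of $Q_\theta$. Use the rule that chooses $a$ uniformly and then $b$ uniformly in its section. The load is 0 at $u$ and $\frac j2\ln(1/\theta)$ at each leaf. By (4), $\kappa\le1-\varepsilon$.

Condition (A) holds because $\ln n=O(\ln d)$. Since $\ln(e/\theta)\le\frac52\ln(1/\theta)$, we also have
$$\ln(2\Delta)\ln(e/\theta)\le(25\varepsilon^2+o(1))\ln d\le\delta\ln d.$$

Fix a value of $u$ and a leaf. Among the $j$ constraints joining them, the number in which this value has a label above $d/2$ is binomial with parameters $j$ and $1/2$. By Stirling's formula, it is at least $(\frac12+\varepsilon)j$ with probability at least $e^{-5\varepsilon^2j}$. Given this, the expected number of compatible values of the leaf is at most
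$$d\,\theta^{(1/2+\varepsilon)j}=d^{-\varepsilon+2\varepsilon^2+o(1)}\le\tfrac12.$$
Different leaves use independent permutations. So the fixed value of $u$ extends to a solution with probability at most $(1-\frac12e^{-5\varepsilon^2j})^L\le d^{-2}$. Hence $Pr(Sat)\le1/d$, and Theorem 4 is proved.

The freedom in the choice of $\theta$ in Case 2 shows that the product in (B) matters: separate bounds $\Delta=d^{o(1)}$ and $1/\theta=d^{o(1)}$ would not suffice.

## 6. The Relation between Relabelled Instances and Model RB

A uniformly random relation of tightness $p$ keeps its distribution under relabelling. So Model RB can be generated by drawing the relations, then the scopes, and then relabelling.

Fix $k$ and $p$. By Hoeffding's inequality for sampling without replacement, a section with one free variable has density within $d^{-1/3}$ of $1-p$, except with probability at most $2\exp(-2d^{1/3})$. If there are at most $\exp(d^{o(1)})$ constraints, then w.h.p. this holds for all such sections. By averaging, it then holds for all sections.

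Theorem 3 therefore applies with $\theta=(1-p)/2$ and $s_1=\dots=s_k=1$. It gives the critical values of Xu and Li for all $\alpha>0$, $0<p<1$ and $k\ge2$. It also shows that the same $r_{cr}$ holds for all prescribed relations of tightness $p$ that meet its thickness assumption and have no unsupported values.

The scopes can be prescribed instead. Let $\rho=\max_{S\ne\emptyset}|\{C:C\subseteq S\}|/|S|$ be the maximum density of the constraint hypergraph.

**Corollary.** *Fix $k\ge2$, $0<p<1$ and $c>0$. Take any sequence of $k$-uniform constraint hypergraphs with $d\to\infty$, $\ln n=d^{o(1)}$, $\Delta=d^{o(1)}$ and $\rho/\ln d\to c$. Draw the relations as in Model RB. Then $Pr(Sat)\to1$ when $p<1-e^{-1/c}$, and $Pr(Sat)\to0$ when $p>1-e^{-1/c}$.*

*Proof.* Condition on the estimate for sections above. If $C\subseteq S$, then $D(\mu_C,S)\ge-\ln(1-p)$, with equality for the uniform distribution. If $C\not\subseteq S$, the uniform distribution has $D(\mu_C,S)=O(d^{-1/3})$. Hence $\kappa\ln d=-\rho\ln(1-p)+O(\Delta d^{-1/3})$, and Theorem 1 applies. ∎

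When the scopes and the relations are both prescribed, the prediction $E(N)=1$ can fail for every subproblem, even with no unsupported values. Take the complete bipartite graph with $j=\lfloor c\ln d\rfloor$ left variables and $j^2$ right variables. Put the relation $Q_{1/2}$ of (9) on each edge, with the left variable first. Its tightness is $1/4$.

The rule used in Case 2 gives $\kappa\ln d\le\frac j2\ln2$. For the converse, take an optimal profile, and let $x_C$ be the probability under $\mu_C$ that the left coordinate exceeds $d/2$. Taking $S$ to be the left side and using Pinsker's inequality gives
$$\sum_C2\big(x_C-\tfrac12\big)^2\le j\kappa\ln d=O(j^2).$$
There are $j^3$ constraints, so the average of $x_C$ tends to $1/2$. Also $D(\mu_C,U)\ge x_C\ln2$, so taking $S=U$ gives $\kappa\ln d\ge(\frac12-o(1))j\ln2$.

The transition is therefore at $c=2/\ln2\approx2.885$. Yet every subgraph has density below $j$. So the expected number of solutions of every subproblem tends to infinity whenever $c<1/\ln(4/3)\approx3.476$.

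Finally, the proof shows how to compute $\kappa$. Run the procedure of Lemma 3 with the constant budget $\kappa\ln d$. Its value need not be known: it only multiplies all weights by a common factor, which does not change the plans, and it is at most $\Delta\ln(1/\theta)$. By Lemma 3, (4) and convexity, the largest average load lies between $\kappa\ln d$ and $\kappa\ln d+2$. In real arithmetic this takes $\lceil\Delta^2\ln^2(e/\theta)\ln n\rceil$ passes over the tables of the relations. Under (A) and (B), that is $d^{o(1)}$ passes.

## 7. Conclusions and Future Work

Under (A) and (B), random names for the values are enough to produce an exact phase transition. Its location and the leading order of $\ln N$ are both determined by the entropies of distributions on the individual relations. Model RB is a case in which these entropies reduce to the first moment.

Theorem 4 shows that outside (A) and (B), rare local events can decide satisfiability while $\kappa<1$. It would be useful to find a parameter that accounts for them. We have not determined the width of the transition, and the proof gives no efficient way to find a solution. Since different relations can now be compared at the same known critical value, a natural next question is which of them give the hardest instances there.
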